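# Period-Two Convergence of Opinion Dynamics with Arbitrary Location Rules and Higher-Order Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite undirected network, synchronous weighted averaging and synchronous weighted-median updating each approach an orbit of period at most two. The two proofs use different energies, and neither applies when the mechanisms are mixed, as they are in models with higher-order effects. We prove the period-two property for all mixtures. Each agent may use its own location rule, meaning any affine-equivariant rule that is monotone in the weighted distribution of its neighbors' opinions. Prejudices and arbitrary monotone, affine-equivariant group effects may be added, provided each agent keeps a positive weight on its location rule, its current opinion, or its prejudice. For pure location rules on unweighted graphs with $m$ vertices and edges in total, the worst-case time to settle within one third of the initial range lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. The lower bound uses only means and medians on graphs of degree at most seven. On an arbitrary directed network, all systems of this kind converge if and only if all binary threshold networks do.

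**Index Terms.** Opinion dynamics, weighted median, higher-order interaction, threshold network, nonexpansive map.

## I. Introduction

A model of opinion formation must specify how an agent summarizes the opinions around it. The DeGroot and Friedkin–Johnsen models use a weighted average [1], [2]. Mei et al. proposed the weighted median [3], and Zhang et al. analyzed its synchronous version with prejudices [4]. Chen et al. [5] added higher-order effects: each simplex of a simplicial complex averages the opinions of its members, and agents also respond to a median of these averages. They prove convergence results when all agents are opinionated, or when all opinionated agents share one bias. They leave open the behavior of partially opinionated populations with different biases.

This question is an instance of a more basic one: does reciprocity of influence still control the dynamics when several aggregation mechanisms act together? For a single mechanism the answer is classical. Averaging on an undirected graph has a real spectrum, so it approaches an orbit of period at most two. For the median, the same conclusion follows by applying the Goles–Olivos theorem on symmetric threshold networks [6], [7] to each level set. That theorem has been extended to plurality rules [8] and to maps $x\mapsto\varphi(Bx)$ with $B$ symmetric and $\varphi$ a subgradient of a convex function [9]. These arguments do not cover a network in which one agent takes a mean and its neighbor takes a median. The first agent minimizes a quadratic cost on their common edge, while the second minimizes an absolute cost.

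Existing results on mixtures remove oscillations by assumption. Cheng and Mei [10] prove convergence of mixed average–median dynamics when every agent has positive inertia, which makes the update a Krasnosel'skii–Mann iteration [11]. Cerreia-Vioglio, Corrao and Lanzani [12] study general monotone, translation-equivariant aggregators. Their sufficient condition for convergence rests on links that carry influence at every opinion profile, and a median rule typically has no such link. Nonlinear Perron–Frobenius theory gives convergence to some periodic orbit [13], [14], but its general bound on the period is exponential in the number of agents. Related work gives examples of periodic nonlinear averaging [15] and convergence rates for asynchronous updating with one common $\ell^p$ rule [16].

This work shows that the period-two property depends neither on the particular rule nor on the agents sharing a rule. The contributions are as follows.

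1. For symmetric weights, every system built from location rules in the sense of Section III-B approaches an orbit of period at most two. The time bound is uniform over all rules (Theorem III.1).
2. For arbitrary weights, all these systems converge if and only if all binary threshold networks converge. For symmetric weights this becomes an explicit graph condition (Theorem III.2).
3. The model of [5] approaches an orbit of period at most two, at a geometric rate, whenever its pairwise weights are reversible and all environmental sensitivities are below one. The biases and the simplicial weights are arbitrary (Corollary III.1).
4. On bounded-degree graphs, mixtures of means and medians can sustain a traveling wave for exponentially long, although each mechanism alone settles in polynomial time (Theorem IV.1).

The proof follows pairs of opinions held by one agent at two different times. Near a suitable extreme pair, every location rule behaves like a threshold rule, and the energy identity of [7] becomes available. Examining extremal coordinates is a standard device for sup-norm nonexpansive maps [14]. The new ingredients are the reduction to thresholds and its quantitative form.

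Section II fixes notation. Section III presents the model and the convergence theorems. Section IV gives the lower bound and counterexamples, and Section V concludes. The lemmas are proved in the Appendix.

## II. Notation

*1. Networks.* The agent set is $V=\{1,\dots,n\}$, and $B=(b_{ij})$ is a nonnegative $n\times n$ matrix. For a weight vector $w$ and an index set $S$, put $w(S)=\sum_{j\in S}w_j$. The $i$-th row of $B$ is $b_i$. We write $\{x>c\}$ for $\{j:x_j>c\}$, and $\|\cdot\|$ for the maximum norm.

*2. Size.* Multiplying $B$ by a positive constant will not affect the model. We scale $B$ so that, for each $i$, any two distinct values $b_i(S)$ and $b_i(S')$ differ by at least $1$. Integer weights need no scaling. The *size* of the network is
$$m=n+\Big\lceil\sum_{i,j}b_{ij}\Big\rceil .$$
A simple graph with edge set $E$ has size $n+2|E|$.

*3. Weighted median.* For a stochastic vector $w$, the weighted medians of $y$ are the real numbers $c$ with $w\{y<c\}\le\frac12$ and $w\{y>c\}\le\frac12$. They form an interval. For a row-stochastic matrix $W$, $\mathrm{Med}_i(y;W)$ denotes the point of this interval, for row $i$, closest to agent $i$'s current opinion. We use this convention for both pairwise and environmental medians.

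## III. Opinion Dynamics with Arbitrary Location Rules

### A. Model Setup

**Definition III.1** (Aggregator). A map $g:\mathbb R^d\to\mathbb R$ is an *aggregator* if $x\le y$ implies $g(x)\le g(y)$, and
$$g(\alpha x+c\mathbf 1)=\alpha g(x)+c\qquad(\alpha>0,\ c\in\mathbb R).$$

An aggregator satisfies $\min_jx_j\le g(x)\le\max_jx_j$ and $|g(x)-g(y)|\le\|x-y\|$. Compositions, convex combinations, maxima and minima of aggregators are aggregators.

**Definition III.2** (Location rule). An aggregator $f$ is a *location rule for the weights $w$* if $f(x)\le f(y)$ whenever $w\{x>c\}\le w\{y>c\}$ for all $c\in\mathbb R$.

These are the Bickel–Lehmann axioms for a measure of location [17], without reflection symmetry. Examples are weighted means, quantiles, trimmed means, the midrange, and the minimizer of $\sum_jw_j|c-x_j|^p$ for $1<p<\infty$. On an unweighted graph, a location rule is simply an aggregator that is a symmetric function of the neighbors' opinions.

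### B. Opinion Updating Rule

Given a bias vector $u\in\mathbb R^n$, opinions evolve by
$$x_i(t+1)=F_i(x(t)),\qquad F_i(x)=\kappa_if_i(x)+(1-\kappa_i)\,g_i(x,u).\tag{1}$$
Here $\kappa_i\in(0,1]$, and $g_i$ is an arbitrary aggregator on $\mathbb R^{2n}$. Each agent has one of three types:

- *social*: $f_i$ is a location rule for $b_i$;
- *inertial*: $f_i(x)=x_i$;
- *opinionated*: $f_i(x)=u_i$.

The term $g_i$ carries the environmental effects. It may involve any agents and groups, and it need not be reciprocal or related to $B$.

Put $\kappa=\min_i\kappa_i$, and let $R$ be the length of the smallest interval containing all entries of $x(0)$ and $u$. Each $F_i$ is an aggregator of $(x,u)$. Hence the opinions stay in this interval and $F$ is nonexpansive. In particular, $\|x(t+2)-x(t)\|$ is nonincreasing.

### C. Analyzing Undirected Networks

For $\theta>0$ and a point $z=(p,q)$ of the plane, define $\ell_\theta(z)=q-\theta p$. The first lemma compares the outputs of a rule at two profiles.

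**Lemma III.1.** Let $\theta>0$.

(i) Every aggregator $g$ satisfies $\ell_\theta(g(x),g(y))\le\max_j\ell_\theta(x_j,y_j)$.

(ii) Let $f$ be a location rule for $w$, and suppose $\ell_\theta(f(x),f(y))>h$. Then there is a point $(p,q)$ with $\ell_\theta(p,q)=h$ and $w\{y>q\}>w\{x>p\}$.

The next lemma finds a sharp corner of a finite set of opinion pairs.

**Lemma III.2.** Let $0<\varepsilon\le1$. Let $\mathcal Z\subset[0,1]^2$ have at most $N$ points, one of which satisfies $q-p\ge\varepsilon$. Put $\rho=\varepsilon/(4N)$. There exist $z^*=(p^*,q^*)\in\mathcal Z$ and $\theta$ such that, for every $\tau\in[\theta-\rho,\theta+\rho]$, we have $1\le\tau\le\frac32$ and
$$q^*-p^*\ge\ell_\tau(z^*)=\max_{z\in\mathcal Z}\ell_\tau(z)\ge\varepsilon/2 .$$
Call $z$ *admissible* if $\ell_\tau(z)\le\ell_\tau(z^*)$ for both $\tau=\theta\pm\rho$. Define the *deficit* $D(z)=\ell_\theta(z^*)-\ell_\theta(z)$. Then:

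(a) Every point $(c,c)$ with $c\ge0$ is admissible and has deficit at least $\varepsilon/2$.

(b) Every admissible $z$ satisfies $\|z-z^*\|\le3D(z)/\rho$. In particular, $D(z)\ge0$.

(c) If $r\ge0$, $p\le p^*+r$ and $q\ge q^*-r$, then $D(p,q)\le3r$.

Near this corner, a social agent can rise only if the weight of its high neighbors rises.

**Lemma III.3.** In the setting of Lemma III.2, let $u,x,y\in[0,1]^n$, and suppose that every $(x_j,y_j)$ is admissible. Let $\delta>0$ and $D(F_i(x),F_i(y))\le\delta$. Then $(f_i(x),f_i(y))$ is admissible and has deficit at most $\delta/\kappa$. If $i$ is social, then
$$b_i\{y>q^*-r\}>b_i\{x>p^*+r\}\qquad\text{for all } r\ge\frac{6\delta}{\rho\kappa}.$$

The last lemma will supply a geometric rate.

**Lemma III.4.** Every convergent orbit of a nonexpansive, piecewise affine map of $\mathbb R^n$ with finitely many polyhedral pieces converges at a geometric rate.

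We can now state the main theorem.

**Theorem III.1** (Period two). Let $B$ be symmetric, of size $m$. For every system (1) and every $x(0)$, the sequences $x(2t)$ and $x(2t+1)$ converge. Moreover, for $0<\varepsilon\le1$,
$$\|x(t+2)-x(t)\|\le\varepsilon R\qquad\text{for all } t\ge\Big(\frac{34\,m}{\kappa\varepsilon}\Big)^{120m}.\tag{2}$$

The rows of $B$ belonging to nonsocial agents do not enter (1) and may be redefined. Convergence of $x(2t)$ and $x(2t+1)$ therefore only requires $b_{ij}=b_{ji}$ for social $i$ and $j$.

*Proof.* The case $R=0$ is trivial. After an affine change of scale, we may assume that $R=1$ and that all opinions and biases lie in $[0,1]$. Put $d_i=1+b_i(V)$, so that $\sum_id_i\le m$. Set
$$K=16m,\qquad L=64m,\qquad \rho=\frac{\varepsilon}{64m^2},\qquad C=\frac{18}{\rho\kappa^2},$$
$$r_\nu=\frac{\varepsilon}{8}\,C^{-\nu}\quad(0\le\nu\le27m),\qquad \eta=\frac{\rho\,r_{27m}}{6}.$$

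*Step 1: a time window in which the extreme pairs barely move.* The *lags* are the $16m$ numbers $\pm2,\pm4,\dots,\pm K$. For a positive lag $k$, put
$$z_j^{k}(t)=(x_j(t),x_j(t+k)),\qquad z_j^{-k}(t)=(x_j(t+k),x_j(t)).$$
For any lag $k$ and any $\tau\in[1,\frac32]$, define
$$h_k(t,\tau)=\max\Big\{0,\ \max_j\ell_\tau(z_j^k(t))\Big\}\in[0,1].$$
This function is $1$-Lipschitz in $\tau$. It is nonincreasing in $t$ by Lemma III.1(i), because $\ell_\tau(u_j,u_j)\le0$.

We claim that some $t_0\le4KL/\eta^2$ satisfies
$$h_k(t_0,\tau)-h_k(t_0+L,\tau)\le\eta\qquad\text{for all }k,\tau.\tag{3}$$
Choose a grid of at most $2/\eta$ points such that every $\tau\in[1,\frac32]$ is within $\eta/4$ of a grid point. The sum of $h_k(t,\tau)$ over all lags and grid points is nonincreasing in $t$ and lies in $[0,2K/\eta]$. Each failure of (3) at one of the times $0,L,2L,\dots$ lowers this sum by more than $\eta/2$. This proves the claim.

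Since $1/\eta\le C^{27m+2}$ and $4KL\le C^2$, we have
$$t_0\le C^{60m}\le\big(34m/(\kappa\varepsilon)\big)^{120m}.$$
To prove (2), it is therefore enough to show that $\|x(t_0+2)-x(t_0)\|\le\varepsilon$. Suppose this fails, and put $t_1=t_0+L$.

Apply Lemma III.2, with $N=16m^2$, to the set of all points $z_j^k(t_0)$. By monotonicity of $h_k$, every $z_j^k(t)$ with $t\ge t_0$ is admissible. Put
$$D_k=\ell_\theta(z^*)-h_k(t_0,\theta).$$
These numbers are nonnegative, and at least one of them is zero.

*Step 2: choice of two opinion levels.* The intervals $(\rho r_\nu/6,\,3r_\nu]$, $1\le\nu\le27m$, are disjoint because $C\ge18/\rho$. There are $16m$ lags, so at least $11m$ of these intervals contain no $D_k$.

The sets
$$\Sigma_\nu=(p^*+r_\nu,\ p^*+r_{\nu-1}]\ \cup\ [q^*-r_{\nu-1},\ q^*-r_\nu)$$
are also disjoint, because $2r_0<q^*-p^*$. Hence the numbers
$$E_\nu=\sum_{t=t_0}^{t_1}\sum_jd_j\,\mathbb I\{x_j(t)\in\Sigma_\nu\}$$
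have sum at most $m(L+1)\le65m^2$. One of the $11m$ indices found above must therefore satisfy $E_\nu\le6m$. Fix this index, and write
$$r=r_\nu,\quad r'=Cr,\quad \Sigma=\Sigma_\nu,\quad \alpha=p^*+r,\quad \beta=q^*-r.$$

Call $(p,q)$ a *crossing* if $p\le\alpha$ and $q\ge\beta$. Every lag $k$ is of one of two kinds.

- *Inactive:* $D_k>3r$. By Lemma III.2(c), no $z_j^k(t)$ with $t\ge t_0$ is a crossing.
- *Active:* $D_k\le\rho r/6$. For each $t\in[t_0,t_1]$, (3) gives $\ell_\theta(z^*)-h_k(t,\theta)\le\rho r/3<\varepsilon/2$. Thus $h_k(t,\theta)>0$, and some $z_j^k(t)$ has deficit at most $\rho r/3$. By Lemma III.2(b), that point is a crossing.

At least one lag is active.

For $t_0\le t\le t_1$, define binary states
$$\sigma_j(t)=\begin{cases}1,&x_j(t)\ge\beta,\\0,&x_j(t)\le\alpha,\\\sigma_j(t-2),&\text{otherwise},\end{cases}$$
where $\sigma_j(t_0-2)=\sigma_j(t_0-1)=0$. A *switch* is a pair $(j,t)$ with $t_0+2\le t\le t_1$ and $\sigma_j(t)\ne\sigma_j(t-2)$.

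*Step 3: there are more than $48m$ switches.* Let $k$ be an active lag of least absolute value. Suppose $k>0$; the other case is symmetric. For each $t\in[t_0,t_1-K]$, some $j$ has $x_j(t)\le\alpha$ and $x_j(t+k)\ge\beta$. None of $x_j(t+2),x_j(t+4),\dots,x_j(t+k-2)$ reaches $\beta$, since smaller lags are inactive. Hence $(j,t+k)$ is a switch. This gives at least $L-K+1>48m$ switches.

*Step 4: there are at most $48m$ switches.* Let $H_i(t)=\sum_jb_{ij}\sigma_j(t)$. Since $B$ is symmetric, the following sum telescopes:
$$\begin{aligned}\Delta&:=\sum_{t=t_0+1}^{t_1-1}\sum_i\big(\sigma_i(t+1)-\sigma_i(t-1)\big)H_i(t)\\&=\sigma(t_1)^{\top}B\sigma(t_1-1)-\sigma(t_0+1)^{\top}B\sigma(t_0)\le m.\end{aligned}\tag{4}$$
Only switches contribute to $\Delta$.

Fix an agent $i$ and a parity of time. The corresponding switches alternate between upward and downward. Group the first with the second, the third with the fourth, and so on, and call these groups *couples*. At most one switch is left over, and it contributes at least $-d_i$.

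A couple consists of an upward switch at a time $t+1$ and a downward switch at a time $s+1$, in either order. Its contribution is
$$H_i(t)-H_i(s)\ge1-d_i.\tag{5}$$
For each agent and parity, at most $L/K=4$ couples have $|t-s|>K$. For these we use (5).

Now consider a couple with $|t-s|\le K$. The point $(x_i(s+1),x_i(t+1))$ is a crossing, so its deficit is at most $3r$. All points $(x_j(s),x_j(t))$ and $(x_j(s-1),x_j(t-1))$ are admissible. We apply Lemma III.3 according to the type of $i$.

- *Opinionated.* We would have $\varepsilon/2\le D(u_i,u_i)\le3r/\kappa$, which is false. This case does not occur.

- *Inertial.* Two applications give $D(x_i(s-1),x_i(t-1))\le3r/\kappa^2$. By Lemma III.2(b), $x_i(t-1)\ge q^*-r'$. Also $x_i(t-1)<\beta$, because $\sigma_i(t-1)=0$. Thus $x_i(t-1)\in\Sigma$, and by (5) the couple contributes at least
$$1-d_i\,\mathbb I\{x_i(t-1)\in\Sigma\}.$$

- *Social.* Since $r'\ge18r/(\rho\kappa)$, the lemma and the scaling of $B$ give
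$$b_i\{x(t)>q^*-r'\}\ge b_i\{x(s)>p^*+r'\}+1 .$$
We also have $H_i(t)\ge b_i\{x(t)\ge\beta\}$ and $H_i(s)\le b_i\{x(s)>\alpha\}$. The couple therefore contributes at least
$$1-b_i\{x(t)\in\Sigma\}-b_i\{x(s)\in\Sigma\}.$$

Each switch lies in at most one couple. The error terms of inertial agents thus total at most $E_\nu$. By symmetry of $B$, so do those of social agents. If $\Pi$ is the number of couples, then
$$\Delta\ge\Pi-2E_\nu-8m-2m,$$
where $8m$ accounts for couples with $|t-s|>K$ and $2m$ for leftover switches. With (4) and $E_\nu\le6m$, this gives $\Pi\le23m$. The number of switches is at most $2\Pi+2n\le48m$. This contradicts Step 3 and proves (2).

Finally, (2) implies that any subsequential limit $\bar x$ of the bounded sequence $x(2t)$ is fixed by $F^2$. The distance $\|x(2t)-\bar x\|$ is then nonincreasing. Hence $x(2t)\to\bar x$ and $x(2t+1)\to F(\bar x)$. ∎

### D. Analyzing Convergence to Equilibrium on Arbitrary Networks

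We now drop symmetry and ask when no oscillation survives.

**Definition III.3.** Let $U\subseteq V$. A *threshold network on $U$* is a system on $\{0,1\}^U$ of the form
$$\sigma_i(t+1)=\mathbb I\Big\{\sum_{j\in U}b_{ij}\sigma_j(t)\ge\vartheta_i\Big\},\qquad \vartheta\in\mathbb R^U.$$
A *flip pair in $U$* consists of disjoint nonempty sets $P,Q\subseteq U$ such that $b_i(Q)>b_i(P)$ for all $i\in P$, and $b_i(P)>b_i(Q)$ for all $i\in Q$.

We use one external result here: every bounded orbit of a map $\mathbb R^n\to\mathbb R^n$ that is nonexpansive in the maximum norm converges to a periodic orbit [13], [14, Ch. 4].

**Theorem III.2** (Zero–one principle). For any nonnegative $B$ and any $U\subseteq V$, the following are equivalent.

(a) Every system (1) whose social agents all lie in $U$ converges from every initial state.

(b) Every threshold network on $U$ reaches a fixed point from every initial state.

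If $b_{ij}=b_{ji}$ for all $i,j\in U$, both are equivalent to:

(c) There is no flip pair in $U$.

*Proof.* (a)⇒(b). Given $\vartheta$, take all $\kappa_i=1$. If $i\in U$ and $0<\vartheta_i\le b_i(U)$, give $i$ the location rule
$$f_i(x)=\max\{c:\ b_i\{x\ge c\}\ge\vartheta_i\}.$$
Make every other agent opinionated, with $u_i=1$ if $i\in U$ and $\vartheta_i\le0$, and $u_i=0$ otherwise. On binary states vanishing outside $U$, this system is the given threshold network.

(b)⇒(a). If (a) fails, some such system has a nonconstant periodic orbit $x(t)$, $t\in\mathbb Z$. Rescale it and $u$ into $[0,1]$. Apply Lemma III.2 to the finite set of all points $(x_j(s),x_j(t))$.

Let $V^*$ consist of the agents whose minimum along the orbit is $p^*$ and whose maximum is $q^*$. By Lemma III.2(b),(c), any agent whose minimum is at most $p^*$ and whose maximum is at least $q^*$ belongs to $V^*$. Hence $V^*\neq\emptyset$. Moreover, each $j\notin V^*$ either stays below $q^*$ or stays above $p^*$. Put $c_j=0$ if it stays below $q^*$, and $c_j=1$ otherwise.

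Let $i\in V^*$, and choose any $s,t$ with $x_i(s+1)=p^*$ and $x_i(t+1)=q^*$. Lemma III.3 applies with every $\delta>0$, so $(f_i(x(s)),f_i(x(t)))=z^*$. Since $p^*<q^*$, agent $i$ is not opinionated. If $i$ were inertial, repeating this argument backward through a full period would give both $x_i\equiv p^*$ and $x_i\equiv q^*$. So $i$ is social and $i\in U$. Letting $\delta\to0$ in Lemma III.3 yields
$$b_i\{x(t)\ge q^*\}>b_i\{x(s)>p^*\}.\tag{6}$$
Let $\vartheta_i$ be the minimum of the left side of (6) over all $t$ with $x_i(t+1)=q^*$.

Hold $\sigma_j\equiv c_j$ for $j\notin V^*$. For $i\in V^*$, set $\sigma_i(0)=\mathbb I\{x_i(0)=q^*\}$ and
$$\sigma_i(t+1)=\mathbb I\Big\{\sum_{j\in V}b_{ij}\sigma_j(t)\ge\vartheta_i\Big\}.$$
We claim that, for all $t\ge0$,
$$\{x(t)\ge q^*\}\subseteq\{\sigma(t)=1\}\subseteq\{x(t)>p^*\}.$$
This holds at $t=0$, and it holds at all times for agents outside $V^*$. Assume it at time $t$, and let $i\in V^*$. If $x_i(t+1)=q^*$, the first inclusion and the definition of $\vartheta_i$ give $\sigma_i(t+1)=1$. If $x_i(t+1)=p^*$, the second inclusion and (6) give $\sigma_i(t+1)=0$. The claim follows by induction.

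Thus $\sigma_i$ takes both values infinitely often for every $i\in V^*$. Absorb the constants $c_j$ into the thresholds, and hold $U\setminus V^*$ at $0$ by large thresholds. The result is a nonconvergent threshold network on $U$, so (b) fails.

(b)⇔(c). Under symmetry, all cycles of a threshold network have length at most two [6]. If $\sigma\ne\sigma'$ form a cycle, then $P=\{\sigma>\sigma'\}$ and $Q=\{\sigma'>\sigma\}$ form a flip pair. Conversely, given a flip pair, put $\vartheta_i=b_i(Q)$ on $P$ and $\vartheta_i=b_i(P)$ on $Q$, with large thresholds elsewhere. The network then exchanges $\mathbf 1_P$ and $\mathbf 1_Q$. ∎

A flip pair gives $v^\top Bv<0$ for $v=\mathbf 1_P-\mathbf 1_Q$. Hence a symmetric positive semidefinite $B$ forces convergence of every system (1). An example is the matrix whose $(i,j)$ entry counts the simplices containing both $i$ and $j$.

### E. Analyzing Higher-Order Effects

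The model of [5] is
$$x_i(t+1)=\lambda_iu_i+(1-\lambda_i)\big[(1-\gamma_i)\,\mathrm{Med}_i(x(t);W)+\gamma_i\,\mathrm{Med}_i(Ax(t);M)\big].\tag{7}$$
Here $\lambda_i,\gamma_i\in[0,1]$, and $W$, $A$, $M$ are row-stochastic. The entry $A_{ki}$ is the weight of agent $i$ in simplex $k$, and $M_{ik}$ is the influence of simplex $k$ on agent $i$. Call $i$ a *participant* if $\gamma_i>0$ and $A_{ki}>0$ whenever $M_{ik}>0$.

**Corollary III.1.** Let $U$ be the set of nonparticipants with $\lambda_i=0$. Assume that $\gamma_i<1$ on $U$, and that there are $\pi_i>0$ with $\pi_iW_{ij}=\pi_jW_{ji}$ for all $i,j\in U$. Then, for all biases and initial opinions, $x(2t)$ and $x(2t+1)$ in (7) converge at a geometric rate. If $W$ has no flip pair in $U$, then $x(t)$ converges.

*Proof.* Both medians in (7) are piecewise affine aggregators of $x$. An agent with $\lambda_i>0$ is opinionated, with $\kappa_i=\lambda_i$.

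For a participant with $\lambda_i=0$, choose $c\in(0,1)$ with $c\le A_{ki}$ whenever $M_{ik}>0$. For these $k$ we have $(Ax)_k=cx_i+(1-c)(A'x)_k$, where the rows of $A'$ are stochastic. Consequently,
$$\mathrm{Med}_i(Ax;M)=cx_i+(1-c)\,\mathrm{Med}_i(A'x;M).$$
This agent is inertial, with $\kappa_i=c\gamma_i$.

For $i\in U$, put $b_{ij}=\pi_iW_{ij}+\delta\,\mathbb I\{i=j\}$. Here $\delta>0$ is smaller than every nonzero value of $\pi_i|W_i(S)-W_i(V\setminus S)|$. The added loop implements the tie-breaking convention:
$$\mathrm{Med}_i(x;W)>c\iff b_i\{x>c\}>b_i(V)/2 .$$
So this median is a location rule for $b_i$, and $i$ is social with $\kappa_i=1-\gamma_i$.

Theorem III.1 and Lemma III.4, applied to $F^2$, give the first assertion. A flip pair for $B$ is also one for $W$, so Theorem III.2 gives the second. ∎

Period two does occur in (7). Take two agents with $\lambda_i=1$ and biases $0$ and $1$. Add two agents with $\lambda_i=\gamma_i=0$, each placing weight $\frac13$ on the other and on each of the first two. Along orbits in $[0,1]^4$, the added agents eventually exchange their opinions at every step.

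When all influence passes through groups with reciprocal weights, even this oscillation disappears.

**Corollary III.2.** Let $\omega_{ik}\ge0$ be the membership weight of agent $i$ in group $k$, with no zero row or column. Suppose that
$$y_k(t)=\varphi_k(x(t)),\qquad x_i(t+1)=\lambda_iu_i+(1-\lambda_i)\psi_i(y(t)),$$
where $\lambda_i\in[0,1]$, $\varphi_k$ is a location rule for $(\omega_{ik})_i$, and $\psi_i$ is a location rule for $(\omega_{ik})_k$. Then $x(t)$ converges from every initial state.

*Proof.* Treat the groups as additional social agents in the symmetric bipartite network with weights $\omega_{ik}$. One step of the given system is two steps of (1) on that network. Apply Theorem III.1. ∎

This covers medians of means, medians of medians, and different procedures in different groups.

## IV. Examples

### A. Exponentially Long Oscillations

On a graph of bounded degree with $n$ vertices, the pure median reaches period at most two in $O(n)$ steps, by [7] applied to level sets. For the pure mean, the spectral theorem gives $\|x(t+2)-x(t)\|=O(R\sqrt n/t)$. Mixtures can be exponentially slower.

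**Theorem IV.1.** For every integer $J\ge1$, there is a simple graph with $36J$ vertices and maximum degree $7$ with the following property. Each agent can be assigned either the unweighted mean or the unweighted median of its neighbors so that, for some initial state with $R=2$,
$$\|x(t+2)-x(t)\|\ge1\qquad\text{whenever } t+1\le\tfrac14(4/3)^J .$$

*Proof.* We first build a weighted graph, with vertices $X_k,Y_k,Z_k$ for $k\in\mathbb Z/4J\mathbb Z$. Its edges are as follows.

| Edge | Weight |
|---|---|
| $X_kX_{k+1}$ | 2 |
| $X_kY_k$ | 2 |
| $Y_kZ_k$ | 3 |
| $Z_kX_{k-2J-1}$ | 1 |

The agents $X_k$ and $Y_k$ use the weighted median, and $Z_k$ uses the weighted mean. The weight-one edge never affects the median of $X_k$. The dynamics are therefore
$$\begin{aligned}X_k(t+1)&=\operatorname{med}\big(X_{k-1}(t),X_{k+1}(t),Y_k(t)\big),\\Y_k(t+1)&=Z_k(t),\\Z_k(t+1)&=\tfrac14X_{k-2J-1}(t)+\tfrac34Y_k(t).\end{aligned}$$

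Let $s(\phi)=1$ if $\phi\bmod4J\in\{0,\dots,2J-1\}$, and $s(\phi)=-1$ otherwise. For $t\in\mathbb Z$, define a traveling wave $\hat x(t)$ by
$$\hat X_k(t)=s(t-k),\qquad \hat Y_k(t)=\sum_{j\ge1}\tfrac14\big(\tfrac34\big)^{j-1}\hat X_{k-2J-1}(t-2j),\qquad \hat Z_k(t)=\hat Y_k(t+1).$$
All its entries lie in $[-1,1]$, and it satisfies the second and third equations exactly.

For the first equation, put $\phi=t+1-k$. The desired output is $s(\phi)$, and the inputs are $s(\phi)$, $s(\phi-2)$ and $\hat Y_k(t)$. If $s(\phi)=s(\phi-2)$, the equation holds exactly. Otherwise the median equals $\hat Y_k(t)$, and $\phi\bmod2J\in\{0,1\}$. In that case
$$\hat X_{k-2J-1}(t-2j)=s(\phi+2J-2j)=s(\phi)\qquad(1\le j\le J),$$
so $|\hat Y_k(t)-s(\phi)|\le2(3/4)^J$.

Start from $x(0)=\hat x(0)$, with $u=0$. Nonexpansiveness gives $\|x(t)-\hat x(t)\|\le2t(3/4)^J$. Since $\|\hat x(t+2)-\hat x(t)\|=2$,
$$\|x(t+2)-x(t)\|\ge2-4(t+1)(3/4)^J .$$

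To remove the weights, replace each vertex by three copies. Replace each edge of weight $w$ by a $w$-regular bipartite graph between the two triples. Copies that start with equal opinions follow the dynamics above. The resulting graph is simple, with degrees $7$, $5$ and $4$. ∎

These graphs have size $m\le8n$. Consider all simple graphs of size at most $m$ and all location rules, with $\kappa=1$. By Theorems III.1 and IV.1, the worst-case time until $\|x(t+2)-x(t)\|\le R/3$ lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$.

The weighted example is also an instance of (7). Take $\lambda=0$, give $Z_k$ sensitivity $\frac14$ to the simplex $\{X_{k-2J-1}\}$, and set all other sensitivities to zero.

### B. Necessity of the Hypotheses

*Scale equivariance.* Take the complete graph on five vertices with loops, and write $x_{(1)}\le\dots\le x_{(5)}$ for the ordered opinions. Define
$$F(x)=\big(x_{(1)},\ \max\{x_{(1)},x_{(4)}-4\},\ \min\{x_{(5)},x_{(2)}+2\},\ \min\{x_{(5)},x_{(3)}+2\},\ x_{(5)}\big).$$
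These rules are monotone, symmetric and translation equivariant, and they fix consensus states. Nevertheless,
$$(0,3,4,6,8)\mapsto(0,2,5,6,8)\mapsto(0,2,4,7,8)\mapsto(0,3,4,6,8).$$
So Theorem III.1 does not extend to all anonymous aggregators in the class of [12].

*Translation equivariance.* Conjugating this example by the exponential function gives a three-cycle on positive opinions. The resulting rules are monotone, symmetric and scale equivariant.

*Monotonicity.* In the same example, replace $4$ and $2$ by one half and one quarter of $x_{(5)}-x_{(1)}$. The rules become affine equivariant, and the three-cycle remains.

*Anonymity and reciprocity.* Let each vertex of a triangle copy its clockwise neighbor. This produces three-cycles. On the undirected triangle the rules are aggregators but not location rules. On the directed triangle they are location rules, but the weights are not symmetric.

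## V. Conclusion

On finite undirected networks, synchronous updating with any combination of location rules approaches period at most two. The same holds with the prejudices, inertia and environmental effects allowed in (1). Mixing mechanisms thus creates no longer periods, but it can lengthen the transient exponentially. For reversible pairwise weights and sensitivities below one, this settles the asymptotic behavior of the model of [5] with different biases, up to the choice between a fixed point and a two-cycle.

The criterion of Theorem III.2 is exact for the whole class of rules on a given network, and only sufficient for an individual system. Two further questions remain open here. One is whether the factor $\log m$ in the exponent of the time bound can be removed. The other is whether mixed location rules on undirected networks converge under every asynchronous schedule that updates each agent infinitely often.

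## Appendix

### A. Proof of Lemma III.1

(i) Let $h=\max_j\ell_\theta(x_j,y_j)$. Then $y\le\theta x+h\mathbf 1$, so $g(y)\le\theta g(x)+h$.

(ii) The hypothesis says that $f(y)>f(\theta x+h\mathbf 1)$. By Definition III.2, some $q$ satisfies $w\{y>q\}>w\{\theta x+h\mathbf 1>q\}$. Take $p=(q-h)/\theta$. ∎

### B. Proof of Lemma III.2

For each $z\in\mathcal Z$, the values $\tau\in[1,1+\varepsilon/2]$ at which $z$ maximizes $\ell_\tau$ form a closed interval, possibly empty. These intervals cover $[1,1+\varepsilon/2]$, so one has length at least $\varepsilon/(2N)=2\rho$. Let $z^*$ be the corresponding point, and let $\theta$ be the midpoint of that interval.

A point of $[0,1]^2$ with $q-p\ge\varepsilon$ has $\ell_\tau(p,q)\ge\varepsilon/2$ for all these $\tau$. Also $\ell_\tau(z^*)\le q^*-p^*$. This proves the displayed inequalities. Part (a) follows because $\ell_\tau(c,c)\le0$.

For (b), admissibility of $z=(p,q)$ says that $-D(z)\mp\rho(p-p^*)\le0$ for both signs. Hence $|p-p^*|\le D(z)/\rho$. Since $q-q^*=\theta(p-p^*)-D(z)$, we also obtain $|q-q^*|\le3D(z)/\rho$.

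For (c), $D(p,q)=(q^*-q)+\theta(p-p^*)\le3r$. ∎

### C. Proof of Lemma III.3

All points $(x_j,y_j)$ and $(u_j,u_j)$ are admissible. By Lemma III.1(i), so are
$$z_f=(f_i(x),f_i(y))\qquad\text{and}\qquad z_g=(g_i(x,u),g_i(y,u)).$$
Their deficits are therefore nonnegative. Since $D$ is affine,
$$\kappa D(z_f)\le\kappa_iD(z_f)+(1-\kappa_i)D(z_g)\le\delta .$$

Suppose that $i$ is social. Apply Lemma III.1(ii) with $h=\ell_\theta(z^*)-2\delta/\kappa$. It gives a point $(p,q)$ of deficit $2\delta/\kappa$ with $b_i\{y>q\}>b_i\{x>p\}$. In particular, some $j$ has $y_j>q$ and $x_j\le p$. Then $\ell_\tau(p,q)\le\ell_\tau(x_j,y_j)$ for all $\tau>0$, so $(p,q)$ is admissible.

By Lemma III.2(b), $\|(p,q)-z^*\|\le6\delta/(\rho\kappa)\le r$. Consequently,
$$b_i\{y>q^*-r\}\ge b_i\{y>q\}>b_i\{x>p\}\ge b_i\{x>p^*+r\}.\qquad∎$$

### D. Proof of Lemma III.4

Let $G$ be the map and $\bar x$ the limit of the orbit, so that $G(\bar x)=\bar x$. For small $v$ we have $G(\bar x+v)=\bar x+\Psi(v)$, where $\Psi$ is positively homogeneous and nonexpansive on $\mathbb R^n$.

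The set $\mathcal C=\{v:\Psi^k(v)\to0\}$ is a $\Psi$-invariant cone. It is closed, because $\Psi$ is nonexpansive. It contains the displacement of the orbit from $\bar x$ at all large times.

On the compact set $\mathcal C\cap\{\|v\|=1\}$, the continuous functions $\|\Psi^k(v)\|$ decrease to zero. By Dini's theorem, some $k$ satisfies $\|\Psi^k(v)\|\le\|v\|/2$ throughout $\mathcal C$. This gives the geometric rate. ∎

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, pp. 118–121, 1974.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, pp. 193–206, 1990.

[3] W. Mei, F. Bullo, G. Chen, J. M. Hendrickx, and F. Dörfler, "Micro-foundation of opinion dynamics: Rich consequences of the weighted-median mechanism," *Phys. Rev. Research*, vol. 4, 023213, 2022.

[4] R. Zhang, Z. Liu, G. Chen, and W. Mei, "Convergence analysis of weighted-median opinion dynamics with prejudice," *IEEE Trans. Autom. Control*, 2025.

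[5] L. Chen, X. Zhang, F. Song, F. Wang, C. Qu, and Z. Liu, "Convergence analysis of weighted median opinion dynamics with higher-order effects," arXiv:2601.06515, 2026.

[6] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, vol. 30, pp. 187–189, 1980.

[7] E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin, "Decreasing energy functions as a tool for studying threshold networks," *Discrete Appl. Math.*, vol. 12, pp. 261–277, 1985.

[8] S. Poljak and M. Sůra, "On periodical behaviour in societies with symmetric influences," *Combinatorica*, vol. 3, pp. 119–121, 1983.

[9] S. Poljak and D. Turzík, "On an application of convexity to discrete systems," *Discrete Appl. Math.*, vol. 13, pp. 27–32, 1986.

[10] J. Cheng and W. Mei, "Equilibria and consensus in mixed weighted-average and weighted-median opinion dynamics: The consensus-promoting role of weighted-average individuals," arXiv:2610.16406, 2026.

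[11] S. Ishikawa, "Fixed points and iteration of a nonexpansive mapping in a Banach space," *Proc. Amer. Math. Soc.*, vol. 59, pp. 65–71, 1976.

[12] S. Cerreia-Vioglio, R. Corrao, and G. Lanzani, "Dynamic opinion aggregation: Long-run stability and disagreement," *Rev. Econ. Stud.*, vol. 91, no. 3, 2024.

[13] R. D. Nussbaum, "Omega limit sets of nonexpansive maps: Finiteness and cardinality estimates," *Differential Integral Equations*, vol. 3, pp. 523–540, 1990.

[14] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge Univ. Press, 2012.

[15] B. M. Garay and J. Várdai, "Moving average network examples for asymptotically stable periodic orbits of monotone maps," *Electron. J. Qual. Theory Differ. Equ.*, 2018.

[16] G. Amir, F. Nazarov, and Y. Peres, "Convergence rate of $\ell^p$-energy minimization on graphs: Sharp polynomial bounds and a phase transition at $p=3$," arXiv:2508.19411, 2025.

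[17] P. J. Bickel and E. L. Lehmann, "Descriptive statistics for nonparametric models II. Location," *Ann. Statist.*, vol. 3, pp. 1045–1069, 1975.
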